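\documentclass{siamart250211}
\newsiamremark{assumption}{Assumption}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\usepackage{amssymb,amsmath,xspace}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\Pb}{\mbox{\rm (P)}\xspace}
\newcommand{\PbT}{\mbox{\rm (P$_T$)}\xspace}
\newcommand{\Pbs}{\mbox{\rm (P$^s$)}\xspace}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\meas}{\operatorname{meas}}

\title{Self-Regularization by $L^2$-Ball Constraints in Infinite-Horizon
Semilinear Parabolic Control with Rough Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Self-Regularization by $L^2$-Ball Constraints}{}

\begin{document}
\maketitle

\begin{abstract}
We study an infinite-horizon tracking problem without Tikhonov term for a monotone semilinear parabolic equation in dimension at most three. At each time the control lies in an $L^2$-ball, whose radius is bounded and integrable in time. We assume that, at each time, the target is spatially rougher on the control region than the states are. This covers targets with a moving jump in the control region and a residual set of targets. For regular data it also covers smooth targets that violate the Neumann condition where the control region meets the boundary. We prove that the multiplier of the constraint is then positive at every time, so that it acts as a Tikhonov parameter. No second-order condition has to be assumed. For an open dense set of initial states, there are finitely many stationary controls, and every local solution has quadratic growth in the state and in a weighted $L^2$ norm of the control. For these initial states the stationary controls are in bijection with those of the long finite-horizon problems, which converge to them exponentially on bounded time intervals, with a sharp limiting exponent. If the diffusion coefficients are $C^1$ and the control region has interior points, then every local solution, for every bounded initial state, has the growth and approximation properties when the problem is restarted at any positive time.
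\end{abstract}

\begin{keywords}
semilinear parabolic equation, infinite horizon, control constraints, strict complementarity, second-order conditions, generic nondegeneracy, error estimates
\end{keywords}

\begin{MSCcodes}
35K58, 49K20, 49K40
\end{MSCcodes}

\section{Introduction}\label{S1}

The subject of this paper is a tracking problem for a semilinear parabolic equation on an infinite time interval. The control carries no cost, and at each time it is confined to a ball of $L^2(\omega)$. We show that, for a large and explicit class of targets, the constraint itself supplies the missing Tikhonov term. We use this to prove second-order conditions instead of assuming them, and to estimate the error in the controls caused by truncating the horizon.

Infinite-horizon semilinear problems with a Tikhonov term were studied by Casas and Kunisch \cite{CK22,CK23}; see \cite{CK26} for discounted costs. With that term, the influence of a distant terminal time is known to be exponentially small in many situations \cite{BP20,GSS21,PZ13}. Without it, second-order sufficient conditions give quadratic growth only in the state \cite{Casas12,CM20}. Quadratic growth in the control is obtained, for box constraints and in $L^1$, from a further hypothesis on the level sets of the unknown adjoint state \cite{CWW17}. Such conditions are hard to check. Quantitative criteria for elliptic problems are given in \cite{FJ26}. In \cite{DW23} it is shown that a generic linear perturbation of the cost produces a strict bang-bang global minimizer.

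The closest work, and our starting point, is that of Casas and Jork \cite{CJ26}. They treat the problem below, and also its box-constrained version. Assuming coercivity of the second derivative on an extended critical cone, they prove quadratic growth in the state and an error estimate for the states of suitable finite-horizon local solutions. This leaves three questions. When does a second-order condition hold? Can one estimate the controls? Do the truncated problems have solutions other than the expected ones?

We answer these questions for the ball constraint under one hypothesis on the target, Assumption~\ref{A3}, which involves neither the initial state nor the solution. Our results are the following.
\begin{enumerate}
\item The multiplier $\bar\lambda(t)$ of every stationary control is positive at \emph{every} time (Theorem~\ref{T3.2}). Hence $\bar\nu=\bar\lambda/\gamma$, where $\gamma$ is the radius of the ball, acts as a Tikhonov parameter. For regular data the hypothesis allows targets with any number of derivatives below two, and this threshold cannot be raised.
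\item For an open dense set of initial states, with the target fixed, there are finitely many stationary controls. They depend in a Lipschitz way on the initial state, and each local solution satisfies
\[
J(u)\ge J(\bar u)+\kappa\Big(\|y_u-\bar y\|^2_{L^2(Q)}+\int_0^\infty\bar\nu(t)\|u(t)-\bar u(t)\|^2_{L^2(\omega)}\dt\Big)
\]
when $y_u$ is uniformly close to $\bar y$ (Theorem~\ref{T4.4}). For the data of Proposition~\ref{P3.4} one has $\inf\bar\nu>0$, so this is quadratic growth in the ordinary $L^2$ norm of the control.
\item Suppose that the diffusion coefficients are $C^1$ and that $\omega$ has interior points. Then, for \emph{every} bounded initial state, every local solution satisfies the second-order sufficient condition on $(s,\infty)$ for each $s>0$. Global solutions do not branch at positive times, and they obey a feedback law that is locally Lipschitz in the state (Theorem~\ref{T4.5}).
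\item For the initial states in item 2 and large $T$, the stationary controls $u_T$ for the horizon $T$ are in bijection with the stationary controls $\bar u$ for the infinite horizon. Local solutions correspond to local solutions, and
\[
\bar\nu(t)\|u_T(t)-\bar u(t)\|_{L^2(\omega)}\le C\varepsilon_Te^{-\mu(T-t)},\qquad \varepsilon_T\to0.
\]
Here $\mu$ is any positive number below the first eigenvalue of $A+f'(0)$ (Theorem~\ref{T5.1} and Corollary~\ref{C5.2}). No exponent above this eigenvalue is possible in general.
\end{enumerate}
The hypothesis excludes the target $y_d=0$, for which item 1 can fail; see Example~\ref{Ex3.5}. We make no claim for box constraints.

Several ingredients come from elsewhere. It is known that curvature of the feasible set can replace coercivity when the gradient does not vanish; see \cite{VV20}. In time-optimal control the adjoint equation is homogeneous, and nonvanishing follows from unique continuation \cite{WWXZ18}. That argument does not apply to tracking problems. It is also a familiar observation that an unattainable target rules out singular arcs, but we have to exclude even a single singular instant. The density proof follows the transversality method of \cite{ST79}. The restart argument is the classical proof that minimizers have no interior conjugate points \cite{CS04}, used for mean field problems in \cite{BC18,CS23}. Theorem~\ref{T5.1} uses a weighted form of the state--adjoint duality identity employed in \cite{PZ13}. The obstacle to combining these tools is that $\bar\lambda(t)\to0$ as $t\to\infty$, so that arbitrarily small perturbations of the adjoint state can reach the singularity of the optimality system. Lemma~\ref{LA.3} removes this obstacle.

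Section~\ref{S2} contains the assumptions, the basic estimates and the first-order conditions. Positivity of the multiplier is proved in Section~\ref{S3}. Section~\ref{S4} deals with second-order conditions and Section~\ref{S5} with the finite-horizon problems. Three technical lemmas are proved in Appendix~\ref{SA}.

We now state the problem. It reads
\[
\Pb\quad\min_{u\in\uad}J(u):=\frac12\int_0^\infty\!\!\int_\Omega(y_u-y_d)^2\dx\dt,
\]
where $y_u$ solves
\begin{equation}\label{E1.1}
\left\{\begin{array}{l}
\partial_ty+Ay+f(y)=g+u\chi_\omega\ \text{ in }Q=\Omega\times(0,\infty),\\
\partial_{n_A}y=0\ \text{ on }\Gamma\times(0,\infty),\quad y(0)=y_0\ \text{ in }\Omega.
\end{array}\right.
\end{equation}
The set $\omega\subset\Omega$ is measurable with positive measure, $Q_\omega=\omega\times(0,\infty)$, and
\[
\uad=\{u\in L^2(Q_\omega):\|u(t)\|_{L^2(\omega)}\le\gamma(t)\text{ for a.a. }t>0\}.
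\]
For $T\in(0,\infty]$, problem \PbT consists in minimizing the same integral over $Q_T=\Omega\times(0,T)$, denoted by $J_T$. Its controls are extended by zero for $t>T$. The case $T=\infty$ is \Pb.

\section{Assumptions and preliminary results}\label{S2}

The next two assumptions are those of \cite{CJ26}. They are in force throughout.

\begin{assumption}\label{A1}
The set $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded connected Lipschitz domain with boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$ has coefficients in $L^\infty(\Omega)$. The matrix $(a_{ij})$ is symmetric and uniformly positive definite, and $0\le a_0\not\equiv0$.
\end{assumption}

\begin{assumption}\label{A2}
We have $f\in C^2(\mathbb R)$, $f(0)=0$ and $f'\ge0$. The radius $\gamma$ is positive and belongs to $L^1(0,\infty)\cap L^\infty(0,\infty)$. For some $p\in[2,\infty)$ with $p>4/(4-n)$,
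\[
g,\ y_d\in X:=L^2(Q)\cap L^p(0,\infty;L^2(\Omega)).
\]
\end{assumption}

We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|$ for the norm of $L^2(Q)$ or $L^2(Q)^2$. Functions on $\omega$ are extended by zero. We set $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. All parabolic equations below carry the homogeneous Neumann condition.

With this boundary condition, $A$ is self-adjoint in $L^2(\Omega)$, has compact resolvent, and $D(A^{1/2})=H^1(\Omega)$. Its first eigenvalue is $\mu_A>0$, and we put $\mu_1=\mu_A+f'(0)$. The spectral theorem and ultracontractivity \cite[Chapter 6]{Ouhabaz} give, for $\theta\ge0$,
\begin{equation}\label{E2.1}
|A^\theta e^{-sA}\phi|\le C_\theta s^{-\theta}e^{-\mu_As/2}|\phi|,\qquad
\|e^{-sA}\phi\|_{L^\infty(\Omega)}\le Cs^{-n/4}e^{-\mu_As/2}|\phi|.
\end{equation}
We use the spaces
\[
\HH=\bigcap_{q\in\{2,p\}}W^{1,q}(0,\infty;L^2(\Omega))\cap L^q(0,\infty;D(A)),\qquad
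Y=(L^2(\Omega),D(A))_{1-1/p,\,p}.
\]
Functions in $\HH$ are bounded and continuous with values in $Y$, and $D(A)\subset Y\subset H^1(\Omega)$. Since $n/4<1-1/p$, the space $Y$ embeds compactly in $L^\infty(\Omega)$. By maximal regularity in Hilbert spaces \cite{deSimon}, the solution of $\partial_ty+Ay=\zeta$, $y(0)=y_0$, is a bounded linear function of $(\zeta,y_0)\in X\times Y$ with values in $\HH$. The backward solution operator
\[
(\Psi\zeta)(t)=\int_0^\infty e^{-sA}\zeta(t+s)\ds
\]
is likewise bounded from $X$ to $\HH$.

For $y_0\in L^\infty(\Omega)$ and $u\in\uad$, equation \eqref{E1.1} has a unique solution in $W(0,\infty)\cap L^\infty(Q)$. Its norm in this space is bounded uniformly in $u$ and in bounded sets of initial states \cite[Section 2]{CJ26}. Multiplying by a cutoff in time shows that $y_u(t)\in Y$ for all $t>0$. Except in Theorem~\ref{T4.5}, \emph{we take $y_0\in Y$}.

For $\zeta\in L^2(Q)$, the equation
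\begin{equation}\label{E2.2}
-\partial_t\psi+A\psi+f'(y_u)\psi=\zeta\quad\text{in }Q
\end{equation}
has exactly one solution that lies in $L^2(Q)$ and in $W(0,S)$ for all finite $S$. This follows from the energy estimate, which also gives $\psi\in W(0,\infty)$ and $|\psi(t)|\le\int_0^\infty e^{-\mu_As}|\zeta(t+s)|\ds$. If $\zeta\in X$, then $\psi=\Psi(\zeta-f'(y_u)\psi)\in\HH$. The adjoint state $\varphi_{T,u}$ is the solution for $\zeta=(y_u-y_d)\chi_{(0,T)}$. It vanishes for $t\ge T$. We write $\varphi_u=\varphi_{\infty,u}$.

\begin{theorem}\label{T2.3}
Let $\mathcal B\subset Y$ be bounded. The functions $y_u$ and $\varphi_{T,u}$, with $y_0\in\mathcal B$, $u\in\uad$ and $T\in(0,\infty]$, form a set that is bounded in $\HH$ and relatively compact in $L^2(Q)\cap L^\infty(Q)$. There is a continuous function $m>0$ on $[0,\infty)$, tending to zero at infinity, such that all of them satisfy
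\begin{equation}\label{E2.3}
\|y_u(t)\|_{L^\infty(\Omega)}+\|\varphi_{T,u}(t)\|_{L^\infty(\Omega)}\le m(t)/2.
\end{equation}
If $y_{0,k}\to y_0$ in $Y$, $u_k\rightharpoonup u$ in $\uad$ and $T_k\to\infty$, then $y_{u_k}\to y_u$ and $\varphi_{T_k,u_k}\to\varphi_u$ in $L^2(Q)\cap L^\infty(Q)$.
\end{theorem}

Here and below, $T_k\to\infty$ includes the possibility $T_k=\infty$.

\begin{proof}
The energy estimates give
\begin{align*}
|y_u(t)|&\le\ell(t):=Ce^{-\mu_At}+\int_0^te^{-\mu_A(t-s)}(|g(s)|+\gamma(s))\ds,\\
|\varphi_{T,u}(t)|&\le\ell^*(t):=\int_0^\infty e^{-\mu_As}(\ell(t+s)+|y_d(t+s)|)\ds,
\end{align*}
with $\ell,\ell^*\in L^2(0,\infty)\cap L^p(0,\infty)$. The states are uniformly bounded, so $|f(y_u)|\le C\ell$ and $|f'(y_u)\varphi_{T,u}|\le C\ell^*$. Maximal regularity yields the bound in $\HH$.

The kernel $s^{-n/4}e^{-\mu_As/2}$ belongs to $L^{p'}(0,\infty)$, and its convolution with an $L^p$ function is continuous and vanishes at infinity. Thus Duhamel's formula and \eqref{E2.1} give \eqref{E2.3}. By the Arzel\`a--Ascoli theorem, bounded subsets of $\HH$ are relatively compact in $C([0,S];L^\infty(\Omega))$ for finite $S$. The functions $m$, $\ell$ and $\ell^*$ control the interval $(S,\infty)$ uniformly, which proves compactness. The last assertion follows by passing to the limit in the equations.
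\end{proof}

\subsection{First-order optimality conditions}

\begin{definition}\label{D2.4}
An admissible control $\bar u$, with state $\bar y$, is a local solution of \PbT if, for some $\varepsilon>0$, it minimizes $J_T$ among the admissible controls with $\|y_u-\bar y\|_{L^\infty(Q_T)}\le\varepsilon$. It is stationary if its adjoint state $\bar\varphi=\varphi_{T,\bar u}$ satisfies
\[
\int_0^T(\bar\varphi,u-\bar u)\dt\ge0\quad\forall u\in\uad.
\]
\end{definition}

This is the notion of strong local solution used in \cite{CJ26}. Global solutions exist, and local solutions are stationary. By Theorem~\ref{T2.3}, if $y_{0,k}\to y_0$ in $Y$ and $T_k\to\infty$, then any sequence of stationary controls for these data has a subsequence converging weakly to a stationary control of \Pb.

Stationarity means that $\bar u(t)$ minimizes $(\bar\varphi(t),\cdot)$ over the ball of radius $\gamma(t)$ for almost all $t$. The multiplier of the constraint, as in \cite[Section 3]{CJ26}, and the associated weight are
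\[
\bar\lambda(t)=|\bar\varphi(t)\chi_\omega|,\qquad\bar\nu(t)=\bar\lambda(t)/\gamma(t).
\]
Then $\bar\varphi\chi_\omega=-\bar\nu\bar u$, and $|\bar u|=\gamma$ wherever $\bar\lambda>0$. Consequently every $u\in\uad$ satisfies, at almost every time,
\begin{equation}\label{E2.4}
(\bar\varphi,u-\bar u)=\frac{\bar\nu}2\big(|u-\bar u|^2+\gamma^2-|u|^2\big)\ge\frac{\bar\nu}2|u-\bar u|^2.
\end{equation}
If moreover $u(t)$ minimizes $(\varphi(t),\cdot)$ over the ball, then $(\varphi,u-\bar u)\le0$, and so
\begin{equation}\label{E2.5}
\frac{\bar\nu}2|u-\bar u|^2\le-(\varphi-\bar\varphi,u-\bar u),\qquad\bar\nu|u-\bar u|\le2|\varphi-\bar\varphi|.
\end{equation}
Finally, let $T=\infty$, $w=y_u-\bar y$ and $r=f(y_u)-f(\bar y)-f'(\bar y)w$, where the two states may have different initial values. Testing the adjoint equation with $w$ gives
\begin{equation}\label{E2.6}
J(u)-J(\bar u)=(\bar\varphi(0),w(0))+\int_0^\infty(\bar\varphi,u-\bar u)\dt+\frac12\|w\|^2-\int_Q\bar\varphi\,r\dx\dt.
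\end{equation}

\section{Positivity of the multiplier}\label{S3}

The hypothesis on the target is the following.

\begin{assumption}\label{A3}
There is a number $\sigma$ such that one of these conditions holds:
\begin{enumerate}
\item[(i)] $0<\sigma<1$;
\item[(ii)] $1\le\sigma<2-2/p$, $f\in C^3(\mathbb R)$ and $D(A)\subset H^2(\Omega)$.
\end{enumerate}
Moreover, with $Z=D(A^{1+\sigma/2})$ and $Z_\omega=\{\phi\chi_\omega:\phi\in Z\}$,
\begin{equation}\label{E3.1}
(\Psi y_d)(t)\chi_\omega\notin Z_\omega\quad\forall t\ge0.
\end{equation}
\end{assumption}

The operator $\Psi$ gains two spatial derivatives. Hence \eqref{E3.1} expresses that $y_d(t)$ fails to have $\sigma$ derivatives on $\omega$ in the scale defined by $A$.

\begin{theorem}\label{T3.2}
Under Assumption~\ref{A3}, we have $\varphi_u(t)\chi_\omega\notin Z_\omega$ for all $y_0\in Y$, $u\in\uad$ and $t\ge0$. For every bounded $\mathcal B\subset Y$ and every $S<\infty$ there is $c>0$ such that
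\[
|\varphi_u(t)\chi_\omega|\ge c\quad\forall y_0\in\mathcal B,\ u\in\uad,\ t\in[0,S].
\]
In particular, every stationary control of \Pb satisfies $\bar\lambda(t)>0$ for all $t\ge0$ and $\bar u=-\bar\nu^{-1}\bar\varphi\chi_\omega$. The function $\bar\nu^{-1}$ is bounded on bounded intervals, and $\bar u/\gamma$ is continuous from $[0,\infty)$ to $L^\infty(\omega)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{LA.1}, the function
\[
\varphi_u+\Psi y_d=[\varphi_u-\Psi(y_u-y_d)]+\Psi y_u
\]
takes its values in a closed ball of $Z$ that is independent of $y_0\in\mathcal B$ and $u\in\uad$. With \eqref{E3.1}, this proves the first assertion. The restrictions to $\omega$ of the elements of that ball form a compact subset $\mathcal K$ of $L^2(\omega)$, contained in $Z_\omega$. Therefore
\[
|\varphi_u(t)\chi_\omega|\ge\operatorname{dist}\big((\Psi y_d)(t)\chi_\omega,\mathcal K\big).
\]
The right-hand side is a positive continuous function of $t$. The remaining statements follow from $\bar u/\gamma=-\bar\varphi\chi_\omega/\bar\lambda$ and $\bar\varphi\in\HH$.
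\end{proof}

\begin{proposition}\label{P3.3}
Assumption~\ref{A3} holds for the following targets $y_d\in X$.
\begin{enumerate}
\item[(a)] All targets in a dense $G_\delta$ subset of $X$ that depends only on $A$, $\omega$ and $p$.
\item[(b)] The targets $y_d(t)=\theta(t)\chi_{O(t)}$, where $\theta$ is locally Lipschitz and has no zeros, $\meas(O(t)\triangle O(s))\le C|t-s|$, and for every $t\ge0$ there is a ball $B\subset\omega$ with $0<\meas(B\cap O(t))<\meas B$.
\item[(c)] Suppose that $\Gamma$ is $C^{1,1}$, the $a_{ij}$ are Lipschitz, $f\in C^3$ and $p>4$. Let $B$ be a ball centered on $\Gamma$ with $B\cap\Omega\subset\omega$. Then the assumption holds for all locally Lipschitz $y_d:[0,\infty)\to L^2(\Omega)$ such that, for every $t\ge0$, $y_d(t)\in H^2(\Omega)$ and $\partial_{n_A}y_d(t)\not\equiv0$ on $B\cap\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $\sigma=1/2$. Let $\mathcal K_j$ be the set of restrictions to $\omega$ of the closed ball of radius $j$ in $Z$. The targets with $(\Psi y_d)(t)\chi_\omega\in\mathcal K_j$ for some $t\in[0,j]$ form a closed set. Hence \eqref{E3.1} defines a $G_\delta$ set.

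The natural map from $Z$ to the infinite-dimensional Banach space $D(A)/\{\phi:\phi\chi_\omega=0\}$ is compact, so it is not onto. Choose $\phi\in D(A)$ with $\phi\chi_\omega\notin Z_\omega$. The finite sums $\zeta$ of eigenfunctions of $A$ with coefficients in $C_c(0,\infty)$ are dense in $X$, and $\Psi\zeta$ has values in $Z$. For $\delta\ne0$, the target $y_d=\zeta+\delta e^{-t}(1+A)\phi$ satisfies $\Psi y_d=\Psi\zeta+\delta e^{-t}\phi$, and hence \eqref{E3.1}. This proves density.

(b), (c) Suppose that $y_d$ is locally H\"older continuous into $L^2(\Omega)$ with an exponent larger than $\sigma/2$. By \eqref{E2.1},
\begin{equation}\label{E3.2}
(\Psi y_d)(t)-A^{-1}y_d(t)=\int_0^\infty e^{-sA}[y_d(t+s)-y_d(t)]\ds\in Z.
\end{equation}
If \eqref{E3.1} fails at $t$, then $A^{-1}y_d(t)$ agrees on $\omega$ with an element of $Z$. Since $A$ is a local operator, $y_d(t)$ then agrees in the interior of $\omega$ with an element of $D(A^{\sigma/2})$.

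In case (b) the H\"older exponent is $1/2$, and we take $\sigma=1/2$. Then $D(A^{1/4})=H^{1/2}(\Omega)$. An integer-valued function in $H^{1/2}(B)$ is constant \cite[Appendix B]{BBM00}, which gives a contradiction.

In case (c) we have $D(A)\subset H^2(\Omega)$, and we take $3/2<\sigma<2-2/p$. Then $D(A^{\sigma/2})$ embeds in $H^\sigma(\Omega)$, on which the conormal trace is continuous. This trace vanishes on the dense subspace $D(A)$, and hence on $D(A^{\sigma/2})$. This contradicts the hypothesis on $B\cap\Gamma$.
\end{proof}

When the data decay at comparable rates, the regularization is uniform in time.

\begin{proposition}\label{P3.4}
Let $\theta(t)=(1+t)^{-a}$ with $a>1/2$. Let $y_d=\theta\chi_O$, where $0<\meas(B\cap O)<\meas B$ for some ball $B\subset\omega$. Suppose that $\gamma+|g|\le C_0\theta$ and that $y_0$ lies in a bounded set $\mathcal B\subset Y$. Then
\[
c\,\theta(t)\le|\varphi_u(t)\chi_\omega|\le|\varphi_u(t)|\le C\theta(t)\quad\forall t\ge0,\ u\in\uad,
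\]
with positive constants that depend on $\gamma$, $g$ and $y_0$ only through $C_0$ and $\mathcal B$. In particular, $\bar\nu\ge c/C_0$ for every stationary control of \Pb.
\end{proposition}

\begin{proof}
Take $\sigma=1/2$. In the proof of Theorem~\ref{T2.3} we now have $\ell+\ell^*\le C\theta$. Duhamel's formula and \eqref{E2.1} give $\|y_u(t)\|_{H^1(\Omega)}+\|\varphi_u(t)\|_{H^1(\Omega)}\le C\theta(t)$. The same bound follows for $y_u-f'(y_u)\varphi_u$, so the function $\varphi_u+\Psi y_d=\Psi(y_u-f'(y_u)\varphi_u)$ is bounded by $C\theta(t)$ in $Z$. Since $0\le\theta(t)-\theta(t+s)\le as\,\theta(t)$, this bound also holds for \eqref{E3.2}. Thus $\varphi_u(t)/\theta(t)+A^{-1}\chi_O$ stays in a ball of $Z$. We saw above that $(A^{-1}\chi_O)\chi_\omega\notin Z_\omega$, and we conclude as in Theorem~\ref{T3.2}.
\end{proof}

For data that are bounded in time, $p$ can be chosen freely, and (ii) allows every $\sigma\in[1,2)$. The next example shows that no $\sigma>2$ would do.

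\begin{example}\label{Ex3.5}
Let $\omega=\Omega$, $f=0$, $g=0$ and $\gamma=e^{-t}$. Take $y_d=e^{-t}\phi$, where $\phi\in D(A)$ and $|(A-1)\phi|\le1/2$. We may choose $\phi=0$. We may also choose $\phi$ outside all the spaces $D(A^{\sigma/2})$ with $\sigma>2$, and then \eqref{E3.1} holds for every $\sigma>2$. We claim that $\bar\lambda=0$ on $[1,\infty)$ for all $y_0\in Y$ close to $\phi$.

The control $u_d=e^{-t}(A-1)\phi$ satisfies $|u_d|\le\gamma/2$ and produces the state $y_d$ from the initial state $\phi$. The optimal adjoint state solves $\bar\varphi''=A^2\bar\varphi-\bar u+u_d$. Where $\bar\lambda>0$, this gives $\bar\lambda''\ge(\bar\varphi'',\bar\varphi)/\bar\lambda\ge\gamma/2$. As $\bar\lambda\ge0$ tends to zero, it is convex and nonincreasing. If $\bar\lambda(1)>0$, it follows that $\bar\lambda(0)\ge\frac12\int_0^1t\gamma\dt$. But comparison with $u_d$ gives $\bar\lambda(0)\le C\|\bar y-y_d\|\le C|y_0-\phi|$, and the claim follows.
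\end{example}

\section{Second-order optimality conditions}\label{S4}

Assumption~\ref{A3} is in force for the rest of the paper. Let $\bar u$ be a stationary control of \Pb, with associated $\bar y$, $\bar\varphi$, $\bar\lambda$ and $\bar\nu$. We denote by $\Pi(t)$ the orthogonal projection of $L^2(\Omega)$ onto $\{v\in L^2(\omega):(v,\bar\varphi(t))=0\}$, the tangent space of the sphere at $\bar u(t)$.

The map $\varphi\mapsto-\gamma\varphi\chi_\omega/|\varphi\chi_\omega|$ has derivative $-\bar\nu^{-1}\Pi$ at $\bar\varphi(t)$. If $\varphi_1$ and $\varphi_2$ lie within distance $\delta\le\bar\lambda(t)/2$ of $\bar\varphi(t)$, then their images $u_1$ and $u_2$ satisfy
\begin{equation}\label{E4.1}
|u_1-u_2+\bar\nu^{-1}\Pi(\varphi_1-\varphi_2)|\le C\gamma\bar\lambda^{-2}\delta\,|\varphi_1-\varphi_2|.
\end{equation}

\subsection{Jacobi fields and quadratic growth}

\begin{definition}\label{D4.1}
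A Jacobi field at $\bar u$ is a pair $(z,\psi)\in L^2(Q)^2$, belonging to $W(0,S)^2$ for all finite $S$, that solves
\begin{equation}\label{E4.2}
\left\{\begin{array}{l}
\phantom{-}\partial_tz+Az+f'(\bar y)z=-\bar\nu^{-1}\Pi\psi,\\
-\partial_t\psi+A\psi+f'(\bar y)\psi=(1-\bar\varphi f''(\bar y))z.
\end{array}\right.
\end{equation}
The control $\bar u$ is nondegenerate if zero is the only Jacobi field with $z(0)=0$.
\end{definition}

Any two solutions of \eqref{E4.2} satisfy
\begin{equation}\label{E4.3}
\frac{\mathrm d}{\mathrm dt}(z_1,\psi_2)=-\bar\nu^{-1}(\Pi\psi_1,\Pi\psi_2)-\big((1-\bar\varphi f''(\bar y))z_1,z_2\big).
\end{equation}
Let $z_v$ solve $\partial_tz+Az+f'(\bar y)z=v$, $z(0)=0$. Let $\VV$ be the space of measurable $v$ such that $v=\Pi v$ and
\[
\|v\|_\VV^2:=\int_0^\infty\bar\nu|v|^2\dt+\|z_v\|^2<\infty.
\]
This is meaningful because $\bar\nu$ has a positive lower bound on bounded intervals. The second derivative of the Lagrangian is the quadratic form
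\[
\QQ(v)=\|v\|_\VV^2-\int_Q\bar\varphi f''(\bar y)z_v^2\dx\dt.
\]
Let $\VV_0$ consist of the $v\in\VV$ with bounded support in time and with $|v|/\gamma$ bounded. This subspace is dense. Indeed, the state associated with $v\chi_{(0,S)}$ equals $z_v$ up to time $S$, and afterwards its $L^2$ norm is at most $C|z_v(S)|$. This tends to zero along a sequence $S\to\infty$. One then sets $v$ equal to zero at the times where $|v|>j\gamma$ and lets $j\to\infty$.

\begin{proposition}\label{P4.2}
The following statements hold.
\begin{enumerate}
\item[(a)] If $\bar u$ is a local solution, then $\QQ\ge0$ on $\VV$.
\item[(b)] If $(z,\psi)$ is a Jacobi field with $z(0)=0$, then $v=-\bar\nu^{-1}\Pi\psi$ belongs to $\VV$ and $\QQ(v)=0$. If $\QQ\ge0$, every zero of $\QQ$ arises in this way.
\item[(c)] If $\QQ(v)>0$ for all $v\in\VV\setminus\{0\}$, then there are $\kappa,\varepsilon>0$ such that
\begin{equation}\label{E4.4}
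J(u)\ge J(\bar u)+\kappa\Big(\|y_u-\bar y\|^2+\int_0^\infty\bar\nu|u-\bar u|^2\dt\Big)
\end{equation}
for all $u\in\uad$ with $\|y_u-\bar y\|_{L^\infty(Q)}\le\varepsilon$.
\end{enumerate}
Hence, for nondegenerate $\bar u$, local optimality, the inequality $\QQ\ge0$, the sufficient condition in \textup{(c)} and the growth property \eqref{E4.4} are equivalent.
\end{proposition}

\begin{proof}
(a) For $v\in\VV_0$ put $u_s=\gamma(\bar u+sv)/|\bar u+sv|$. Then $|u_s|=\gamma$, $|u_s-\bar u-sv|\le Cs^2\gamma$, and $u_s=\bar u$ for large $t$. As $s\to0$, we have $y_{u_s}\to\bar y$ uniformly and $(y_{u_s}-\bar y)/s\to z_v$ in $L^2(Q)$. By \eqref{E2.4} and \eqref{E2.6},
\[
J(u_s)-J(\bar u)=\tfrac12s^2\QQ(v)+o(s^2).
\]
Thus $\QQ\ge0$ on $\VV_0$, and by density on $\VV$.

(b) Apply \eqref{E4.3} with both fields equal to $(z,\psi)$, and integrate up to times $S_j\to\infty$ at which $(z,\psi)\to0$. This gives $v\in\VV$ and $\QQ(v)=0$. Conversely, let $\QQ\ge0$ and $\QQ(v)=0$. Let $\psi\in W(0,\infty)$ solve the second equation in \eqref{E4.2} with $z=z_v$. The bilinear form of $\QQ$ vanishes on $\{v\}\times\VV$. Therefore $\int_0^\infty(\bar\nu v+\psi,\tilde v)\dt=0$ for all $\tilde v\in\VV_0$, which means that $\bar\nu v=-\Pi\psi$.

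(c) Put $w=y_u-\bar y$ and $\rho^2=\|w\|^2+2\int_0^\infty(\bar\varphi,u-\bar u)\dt$. By \eqref{E2.4} it suffices to prove $J(u)-J(\bar u)\ge\kappa\rho^2$. If this fails, there are $u_k\ne\bar u$ with $\|w_k\|_{L^\infty(Q)}\to0$ and $J(u_k)-J(\bar u)\le\rho_k^2/k$. Theorem~\ref{T2.3} gives $\|w_k\|\to0$, and \eqref{E2.6} gives
\begin{equation}\label{E4.5}
\Big(\frac12-\frac1k\Big)\rho_k^2\le\int_Q\bar\varphi\,r_k\dx\dt\le C\|w_k\|^2.
\end{equation}
In particular $\rho_k\to0$. The functions $v_k=(u_k-\bar u)/\rho_k$ satisfy
\[
\int_0^\infty\bar\nu|v_k|^2\dt+\|w_k/\rho_k\|^2\le1.
\]
Along a subsequence, $v_k\rightharpoonup v$ in the weighted space. For finite $S$, the functions $w_k/\rho_k$ are bounded in $W(0,S)$ and converge to $z_v$ in $L^2(Q_S)$. The functions $(\bar\varphi,v_k)$ are nonnegative with integral at most $\rho_k/2$, so $(\bar\varphi,v)=0$ almost everywhere. Hence $v\in\VV$ and $\|v\|_\VV\le1$.

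Divide \eqref{E4.5} by $\rho_k^2$. Since $\bar\varphi(t)\to0$ uniformly, local strong convergence is enough to pass to the limit, and we obtain $1\le\int_Q\bar\varphi f''(\bar y)z_v^2\dx\dt$. Thus $v\ne0$ and $\QQ(v)\le0$, a contradiction.
\end{proof}

\subsection{Generic initial states}\label{S4.2}

We rewrite the optimality system so that its nonsmooth part is solved exactly and the remainder is small for large times. Fix an open ball $\mathcal B\subset Y$ containing the initial states under consideration, and take $m$ from \eqref{E2.3}. Set
\[
A_1=A+f'(0),\qquad f_1(s)=f(s)-f'(0)s,\qquad H=L^2(Q)^2.
\]
Let $\tau$ denote pointwise truncation to $[-m(t),m(t)]$, and define $N:H\to H$ by
\[
N(y,\varphi)=\big(f_1(\tau y),\ f_1'(\tau y)\,\tau\varphi\big).
\]
Since $f_1'(0)=0$, this map is pointwise Lipschitz with constant at most $Cm(t)$.

For $a=(y_0,h)\in L^2(\Omega)\times H$ and $T\in(0,\infty]$, consider on $(0,T)$ the system
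\begin{equation}\label{E4.6}
\left\{\begin{array}{l}
\phantom{-}\partial_ty+A_1y+h_1=g+u,\quad y(0)=y_0,\\
-\partial_t\varphi+A_1\varphi+h_2=y-y_d,\quad\varphi(T)=0,\\
u(t)\text{ minimizes }(\varphi(t),\cdot)\text{ over the ball of radius }\gamma(t)\text{ in }L^2(\omega).
\end{array}\right.
\end{equation}
For $T=\infty$ the terminal condition means $\varphi\in W(0,\infty)$. This is the optimality system of a strictly convex problem on $\uad$, so it has exactly one solution. We extend $(y,\varphi)$ by zero for $t>T$ and denote it by $\Sol_T(a)$.

The difference of two solutions satisfies $(\delta u,\delta\varphi)\le0$, and therefore
\begin{equation}\label{E4.7}
\frac{\mathrm d}{\mathrm dt}(\delta y,\delta\varphi)\le-|\delta y|^2-(\delta h_1,\delta\varphi)+(\delta h_2,\delta y).
\end{equation}
Integrating and using $\|\delta\varphi\|_{W(0,\infty)}\le C(\|\delta y\|+\|\delta h_2\|)$, we get
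\begin{equation}\label{E4.8}
\|\delta y\|+\|\delta\varphi\|_{W(0,\infty)}\le C(|\delta y_0|+\|\delta h\|),
\end{equation}
with $C$ independent of $T$. We can also integrate \eqref{E4.7} over $(0,T)$ for the difference of $\Sol_T(a)$ and $(y,\varphi)=\Sol_\infty(a)$. This gives $\|\delta y\|_{L^2(Q_T)}^2\le C|\varphi(T)|\to0$. With the energy estimate for $\delta\varphi$, it follows that
\begin{equation}\label{E4.9}
\Sol_T(a)\to\Sol_\infty(a)\ \text{ in }L^2(Q)\times\big[L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))\big]\ \text{ as }T\to\infty.
\end{equation}

Now define
\[
G_T(y_0,h)=h-N(\Sol_T(y_0,h)).
\]
For $y_0\in\mathcal B$, the zeros of $G_T(y_0,\cdot)$ correspond bijectively to the stationary controls of \PbT. Indeed, a stationary control gives the zero $h=N(y_u\chi_{(0,T)},\varphi_{T,u})$, because the truncation is inactive by \eqref{E2.3}. Conversely, at a zero the first equation in \eqref{E4.6} reads
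\[
\partial_ty+Ay+\big[f'(0)(y-\tau y)+f(\tau y)\big]=g+u.
\]
The bracket is nondecreasing in $y$, and $y_u$ is a solution, so $y=y_u$ on $Q_T$. The zero-order term of the second equation is then $f'(0)(\varphi-\tau\varphi)+f'(y_u)\tau\varphi$. It is nondecreasing in $\varphi$, and the same argument gives $\varphi=\varphi_{T,u}$.

By Lemma~\ref{LA.3}, the map $G_\infty$ is strictly differentiable at each zero with $y_0\in\mathcal B$. Its derivative there has the form
\[
DG_\infty(\eta,\xi)=\xi-K(\eta,\xi),
\]
where $K$ is compact. The solutions of $\xi=K(\eta,\xi)$ correspond linearly and bijectively to the Jacobi fields with $z(0)=\eta$. Thus $L=I-K(0,\cdot)$ is a Fredholm operator of index zero, and it is invertible exactly when the control is nondegenerate.

\begin{proposition}\label{P4.3}
Let $\bar u$ be a nondegenerate stationary control for $\bar y_0\in Y$. There are $\varepsilon>0$, $T^*<\infty$ and a neighborhood $\mathcal U$ of $\bar y_0$ in $Y$ with the following properties.
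\begin{enumerate}
\item[(a)] For $y_0\in\mathcal U$ and $T\in[T^*,\infty]$, problem \PbT has exactly one stationary control with $\|y_u-\bar y\|_{L^\infty(Q_T)}\le\varepsilon$. As $(T,y_0)\to(\infty,\bar y_0)$, its state and adjoint state converge to $\bar y$ and $\bar\varphi$ in $L^2(Q)\cap L^\infty(Q)$.
\item[(b)] For $T=\infty$ these controls are nondegenerate. Any two of them satisfy
\begin{equation}\label{E4.10}
\|y-\tilde y\|+\sup_t|\varphi-\tilde\varphi|+\operatorname*{ess\,sup}_t\nu|u-\tilde u|\le C|y_0-\tilde y_0|,
\end{equation}
where $\nu$ is the weight of $u$. Their cost is a differentiable function of $y_0$ with gradient $\varphi(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar h$ be the zero associated with $\bar u$. By Lemma~\ref{LA.3}, the map $h\mapsto h-L^{-1}G_T(y_0,h)$ has Lipschitz constant at most $1/2$ on a fixed closed ball around $\bar h$, for all $(T,y_0)$ near $(\infty,\bar y_0)$. By \eqref{E4.8} and \eqref{E4.9}, $G_T(y_0,\bar h)\to0$ as $(T,y_0)\to(\infty,\bar y_0)$. The contraction principle gives exactly one zero in this ball. It tends to $\bar h$, and it is Lipschitz in $y_0$ for the norm of $L^2(\Omega)$. The convergence in (a) follows from \eqref{E4.8}, \eqref{E4.9} and the compactness in Theorem~\ref{T2.3}.

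The same compactness shows that, if $(T_k,y_{0,k})\to(\infty,\bar y_0)$ and $\|y_{u_k}-\bar y\|_{L^\infty(Q_{T_k})}\to0$ for stationary controls $u_k$, then the associated zeros tend to $\bar h$. This gives uniqueness for small $\varepsilon$, after shrinking $\mathcal U$ and increasing $T^*$.

For $T=\infty$, the partial derivative $\tilde L$ at the new zero satisfies $\|I-L^{-1}\tilde L\|_{\mathcal L(H)}\le1/2$, so it is invertible. Estimate \eqref{E4.10} follows from \eqref{E4.8} and \eqref{E2.5}. Finally, \eqref{E2.6} and \eqref{E4.10} give
\[
J(\tilde u)-J(u)\ge(\varphi(0),\tilde y_0-y_0)-C|\tilde y_0-y_0|^2.
\]
The same holds with the two controls exchanged. Together with \eqref{E4.10}, this proves the last assertion.
\end{proof}

Let $Y_{\rm reg}$ be the set of $y_0\in Y$ for which all stationary controls of \Pb are nondegenerate.

\begin{theorem}\label{T4.4}
Under Assumption~\ref{A3}, the set $Y_{\rm reg}$ is open and dense in $Y$. On $Y_{\rm reg}$ the number of stationary controls is finite and locally constant, and each of them lies on a local branch satisfying \eqref{E4.10}. For $y_0\in Y_{\rm reg}$, every local solution satisfies $\QQ(v)>0$ for all $v\in\VV\setminus\{0\}$ and has the growth property \eqref{E4.4}. On an open dense subset of $Y_{\rm reg}$ the global solution is unique.
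\end{theorem}

\begin{proof}
{\em Step 1: finiteness and openness.} By Theorem~\ref{T2.3}, if $y_{0,k}\to\bar y_0$ in $Y$ and $G_\infty(y_{0,k},h_k)=0$, then a subsequence of $(h_k)$ converges to a zero of $G_\infty(\bar y_0,\cdot)$. In particular, the set of these zeros is compact. If $\bar y_0\in Y_{\rm reg}$, they are isolated by Proposition~\ref{P4.3}, hence finite in number. For $y_0$ near $\bar y_0$, all zeros then lie on the corresponding branches. This proves openness and the statements about branches. The statement about local solutions is Proposition~\ref{P4.2}.

{\em Step 2: at each zero, $DG_\infty$ maps $E\times H$ onto $H$ for some finite-dimensional subspace $E\subset Y$.} Let $\mathcal J$ be the space of Jacobi fields with $z(0)=0$. Its dimension $d$ is the codimension of the range of $L$. By Lemma~\ref{LA.2}, the space $\Lambda=\{\psi(0):(z,\psi)\in\mathcal J\}$ also has dimension $d$. As $Y$ is dense in $L^2(\Omega)$, there is a $d$-dimensional subspace $E\subset Y$ with $E\cap\Lambda^\perp=\{0\}$.

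Suppose that $\eta\in E$ and $K(\eta,0)=L\xi$. Then $\xi=K(\eta,\xi)$, so there is a Jacobi field $(\tilde z,\tilde\psi)$ with $\tilde z(0)=\eta$. For $(z,\psi)\in\mathcal J$, the function $(\tilde z,\psi)-(z,\tilde\psi)$ is constant by \eqref{E4.3}. It is integrable on $(0,\infty)$, so it vanishes. At $t=0$ we obtain $\eta\in\Lambda^\perp$, whence $\eta=0$. Therefore $K(E,0)$ is a complement of the range of $L$.

{\em Step 3: density.} Fix $\bar y_0\in\mathcal B$. Strict differentiability implies that $DG_\infty$ is continuous in the operator norm along the zero set, and surjectivity is an open condition. By Step 2 and the compactness in Step 1, there is a single finite-dimensional $E\subset Y$ that works at all zeros with $y_0$ near $\bar y_0$. For a small open ball $E_0\subset E$ centered at zero, put
\[
\mathcal M=\{(\eta,h)\in E_0\times H:G_\infty(\bar y_0+\eta,h)=0\}.
\]
We apply the implicit function theorem for maps that are strictly differentiable at a point \cite{Nijenhuis}. Near each of its points, $\mathcal M$ is the graph of a Lipschitz map over an open subset of the kernel of $DG_\infty|_{E\times H}$. This kernel has dimension $\dim E$. Since $G_\infty$ is strictly differentiable at all points of $\mathcal M$, the graph map is strictly differentiable at all points of its domain, and hence is $C^1$.

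Thus $\mathcal M$ is a separable $C^1$ manifold of dimension $\dim E$. The differential of the projection $\mathcal M\to E_0$ has kernel $\{0\}\times\ker L$, so its critical points are the degenerate zeros. Sard's theorem for $C^1$ maps between manifolds of equal dimension gives $\bar y_0+\eta\in Y_{\rm reg}$ for almost all $\eta\in E_0$.

{\em Step 4: uniqueness.} Two stationary controls with the same initial state and the same value $\varphi(0)$ coincide. Indeed, by \eqref{E2.5} and Theorem~\ref{T3.2}, the differences of their states and adjoint states satisfy the hypotheses of Lemma~\ref{LA.2}. So the costs of two different branches have different gradients everywhere. The set where these costs agree is therefore relatively closed and has empty interior. Since there are locally finitely many branches, the last assertion follows.
\end{proof}

\subsection{Arbitrary initial states}

For $s>0$, let \Pbs be the problem posed on $(s,\infty)$ with a prescribed state at time $s$, and let $V(s,\cdot)$ be its value function. After a shift in time it satisfies all our assumptions.

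\begin{theorem}\label{T4.5}
Let Assumption~\ref{A3} hold. Suppose also that $a_{ij}\in C^1(\bar\Omega)$ and that $\omega$ has an interior point. Let $y_0\in L^\infty(\Omega)$, let $\bar u$ be a local solution of \Pb, and let $s>0$.
\begin{enumerate}
\item[(a)] The restriction of $\bar u$ to $(s,\infty)$ is a nondegenerate local solution of \Pbs with initial state $\bar y(s)$. Hence \eqref{E4.4}, Proposition~\ref{P4.3} and Theorem~\ref{T5.1} apply to it.
\item[(b)] If $\bar u$ is a global solution, then \Pbs has a unique global solution for all initial states in a neighborhood of $\bar y(s)$ in $Y$. In this neighborhood $V(s,\cdot)$ is differentiable, its gradient is Lipschitz for the norm of $L^2(\Omega)$, and $\chi_\omega\nabla V(s,\cdot)\ne0$. For almost all $s>0$,
\[
\bar u(s)=-\gamma(s)\frac{\chi_\omega\nabla V(s,\bar y(s))}{|\chi_\omega\nabla V(s,\bar y(s))|}.
\]
\end{enumerate}
\end{theorem}

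\begin{proof}
Restrictions of local or global solutions are again local or global solutions. Restarting at $s/2$, we may therefore assume $y_0\in Y$. We first prove the following claim.

{\em If $\psi\in W(0,s)$ solves $-\partial_t\psi+A\psi+f'(\bar y)\psi=0$ and $\Pi\psi=0$ on $(0,s)$, then $\psi=0$.}

Fix $t<s$. Take a smooth cutoff $\beta$ that equals one on $[0,t+\delta]$, for some $\delta>0$, and vanishes near and after $s$. Then $\beta\psi$ solves \eqref{E2.2} with $\zeta=-\beta'\psi\in X$. As $\zeta$ vanishes up to time $t+\delta$, we have $(\Psi\zeta)(t)\in Z$. Lemma~\ref{LA.1} gives $\psi(t)\in Z$. On the other hand, $\Pi\psi=0$ says that $\psi(t)\chi_\omega$ is a multiple of $\bar\varphi(t)\chi_\omega$, which is not in $Z_\omega$ by Theorem~\ref{T3.2}. So $\psi=0$ on $\omega\times(0,s)$.

We now use the unique continuation theorem of \cite{SS87}. For parabolic equations with $C^1$ leading coefficients and bounded lower-order coefficients, a solution in $L^2(0,s;H^2_{\rm loc}(\Omega))$ that vanishes on $B\times(0,s)$, for a ball $B$, vanishes on $\Omega\times(0,s)$ if $\Omega$ is connected. Our $\psi$ has this regularity on every shorter time interval, and the claim follows.

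(a) Let $(z,\psi)$ be a Jacobi field on $(s,\infty)$ with $z(s)=0$. Extend $v=-\bar\nu^{-1}\Pi\psi$ by zero to $(0,s)$. By Proposition~\ref{P4.2}(b) for \Pbs, we have $v\in\VV$ and $\QQ(v)=0$. Since $\QQ\ge0$, there is a Jacobi field $(z_v,\tilde\psi)$ on $(0,\infty)$ with $\bar\nu v=-\Pi\tilde\psi$. On $(0,s)$ both $v$ and $z_v$ vanish, so the claim gives $\tilde\psi=0$ there. Lemma~\ref{LA.2} shows that $z_v=0$ for all times. Hence $z=0$, and then $\psi=0$.

(b) Take a global solution of \Pbs starting from $\bar y(s)$, and extend it by $\bar u$ on $(0,s)$. The result $u$ is a global solution of \Pb. On $(0,s)$, the function $\varphi_u-\bar\varphi$ solves the homogeneous adjoint equation, and both adjoint states are multiples of $\bar u(t)$ on $\omega$. By the claim, $\varphi_u(0)=\bar\varphi(0)$. Step 4 of the previous proof gives $u=\bar u$.

By Theorem~\ref{T2.3}, the states of global solutions of \Pbs now converge uniformly to $\bar y$ when their initial states converge to $\bar y(s)$ in $Y$. These solutions therefore lie on the branch of Proposition~\ref{P4.3}. That proposition and Theorem~\ref{T3.2} give the remaining statements.
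\end{proof}

\section{Approximation by finite-horizon problems}\label{S5}

In this section $y_0\in Y$ is fixed. For a nondegenerate stationary control $\bar u$ and large finite $T$, let $u_T$ be the stationary control of \PbT given by Proposition~\ref{P4.3}, with state $y_T$ and adjoint state $\varphi_T$. We measure the data at the horizon by
\[
\varepsilon_T=|\bar\varphi(T)|+\int_0^Te^{-\mu_A(T-t)}\gamma(t)\dt,
\]
which tends to zero as $T\to\infty$.

\begin{theorem}\label{T5.1}
Let Assumption~\ref{A3} hold, let $\bar u$ be a nondegenerate stationary control, and let $0<\mu<\mu_1$. There is $C$ such that, for all sufficiently large $T$,
\begin{gather}
\int_0^Te^{2\mu(T-t)}\big(|y_T-\bar y|^2+|\varphi_T-\bar\varphi|^2+\bar\nu|u_T-\bar u|^2\big)\dt\le C\varepsilon_T^2,\label{E5.1}\\
|\varphi_T(t)-\bar\varphi(t)|+\bar\nu(t)|u_T(t)-\bar u(t)|\le C\varepsilon_Te^{-\mu(T-t)}\quad\text{for a.a. }t<T.\label{E5.2}
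\end{gather}
Moreover, for large $T$, the control $u_T$ is a local solution of \PbT if and only if $\bar u$ is a local solution of \Pb.
\end{theorem}

\begin{proof}
{\em Step 1: a differential inequality.} On $(0,T)$ put $w=y_T-\bar y$, $\psi=\varphi_T-\bar\varphi$, $v=u_T-\bar u$ and $U^2=|w|^2+|\psi|^2$. By \eqref{E2.3},
\[
\partial_tw+A_1w=v+R_1,\qquad-\partial_t\psi+A_1\psi=w+R_2,\qquad|R_1|+|R_2|\le CmU.
\]
Set $F=\mu|\psi|^2-(w,\psi)$. Using $A_1\ge\mu_1$ and \eqref{E2.5}, we find
\begin{align*}
F'&\ge2\mu\mu_1|\psi|^2-2\mu(w,\psi)+|w|^2-(v,\psi)-CmU^2\\
&\ge2\mu F+2\mu(\mu_1-\mu)|\psi|^2+|w|^2+\frac{\bar\nu}2|v|^2-CmU^2.
\end{align*}
Since $m(t)\to0$, there are $S<\infty$ and $c>0$, independent of $T$, such that
\begin{equation}\label{E5.3}
(e^{-2\mu t}F)'\ge c\,e^{-2\mu t}(U^2+\bar\nu|v|^2)-C\chi_{(0,S)}U^2.
\end{equation}
We have $F(0)\ge0$. The energy estimate gives $|w(T)|\le2\varepsilon_T$, and $\psi(T)=-\bar\varphi(T)$, so $F(T)\le C\varepsilon_T^2$. With $\rho_T^2=\int_0^SU^2\dt$, integration of \eqref{E5.3} yields
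\begin{gather}
\int_0^Te^{-2\mu t}(U^2+\bar\nu|v|^2)\dt\le C(e^{-2\mu T}\varepsilon_T^2+\rho_T^2),\label{E5.4}\\
e^{-2\mu t}F(t)\le Ce^{-2\mu T}\varepsilon_T^2\quad\text{for }S\le t\le T.\label{E5.5}
\end{gather}

{\em Step 2: $\rho_T\le Ce^{-\mu T}\varepsilon_T$ for large $T$.} Otherwise $e^{-\mu T}\varepsilon_T/\rho_T\to0$ along a sequence $T\to\infty$. By \eqref{E5.4}, the triples $(w,\psi,v)/\rho_T$ are bounded in $L^2$ on bounded time intervals. The equations then bound $(w,\psi)/\rho_T$ in $W(0,S')^2$ for every finite $S'$. For $\psi$, one starts the backward estimate at a suitable time in $(S',S'+1)$.

A diagonal subsequence converges in every $L^2(Q_{S'})^2$ to a pair $(z,\phi)$. It is nonzero by the normalization, and $z(0)=0$. Since $(y_T,\varphi_T)\to(\bar y,\bar\varphi)$ uniformly, \eqref{E4.1} shows that $(z,\phi)$ solves \eqref{E4.2}. From \eqref{E5.5} we get $\mu|\phi|^2\le(z,\phi)$ for $t\ge S$. Hence $(z,\phi)\ge0$ and $|\phi|\le|z|/\mu$ for these times. For large $t$, \eqref{E4.3} and \eqref{E2.3} give
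\[
\frac{\mathrm d}{\mathrm dt}(z,\phi)\le-\frac12|z|^2.
\]
Therefore $z\in L^2(Q)$, and then $\phi\in L^2(Q)$. This contradicts nondegeneracy.

{\em Step 3: the estimates.} Step 2 and \eqref{E5.4} give \eqref{E5.1}. By Duhamel's formula, the Cauchy--Schwarz inequality and \eqref{E5.1},
\[
e^{\mu(T-t)}|\psi(t)|\le|\bar\varphi(T)|+C\int_t^Te^{-(\mu_1-\mu)(s-t)}e^{\mu(T-s)}U(s)\ds\le C\varepsilon_T.
\]
Together with \eqref{E2.5}, this proves \eqref{E5.2}.

{\em Step 4: local optimality.} If $\bar u$ is a local solution, it satisfies \eqref{E4.4} for some $\varepsilon$. As in \cite[Section 4]{CJ26}, minimize $J_T$ subject to $\|y_u-\bar y\|_{L^\infty(Q_T)}\le\varepsilon$. By Theorem~\ref{T2.3}, every weak limit $u$ of these minimizers satisfies $\|y_u-\bar y\|_{L^\infty(Q)}\le\varepsilon$ and $J(u)\le J(\bar u)$, so $u=\bar u$. For large $T$ the additional constraint is thus inactive. The minimizer is then a local solution, and it equals $u_T$ by Proposition~\ref{P4.3}.

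If $\bar u$ is not a local solution, Proposition~\ref{P4.2} provides $v\in\VV_0$ with $\QQ(v)<0$. For large $T$, the multiplier of $u_T$ is positive on the support of $v$. Let $v_T(t)$ be the projection of $v(t)$ onto the tangent space at $u_T(t)$. By the uniform convergence of $y_T$ and $\varphi_T$, the quadratic form of \PbT at $u_T$, evaluated at $v_T$, tends to $\QQ(v)$. The expansion in the proof of Proposition~\ref{P4.2}(a) shows that $u_T$ is not a local solution.
\end{proof}

\begin{corollary}\label{C5.2}
Let Assumption~\ref{A3} hold and let $y_0\in Y_{\rm reg}$. For all large $T$, the map $\bar u\mapsto u_T$ is a bijection from the stationary controls of \Pb onto those of \PbT. It maps the local solutions onto the local solutions, and \eqref{E5.1} and \eqref{E5.2} hold for every pair. For the data of Proposition~\ref{P3.4}, these estimates and \eqref{E4.4} hold with $\bar\nu$ replaced by $1$.
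\end{corollary}

\begin{proof}
Problem \Pb has finitely many stationary controls, and their states are distinct. So the map is injective for large $T$. Any sequence of stationary controls for horizons $T_k\to\infty$ has a subsequence whose states converge uniformly to the state of a stationary control of \Pb. Proposition~\ref{P4.3}(a) therefore gives surjectivity for large $T$. The rest follows from Theorem~\ref{T5.1} and Proposition~\ref{P3.4}.
\end{proof}

\begin{example}\label{Ex5.3}
Estimate \eqref{E5.2} can fail for every $\mu>\mu_1$. Let $A=-\Delta+1$, $f=0$, $g=0$ and $y_0=0$, so that $\mu_1=1$. Take $y_d=(1+t)^{-1}\chi_O$, with $O\subset\Omega$ as in Proposition~\ref{P3.4}, and $\gamma=\delta(1+t)^{-3}$ with $0<\delta\le1$. Here $\QQ(v)=\|v\|_\VV^2$, so the solution is nondegenerate. By Proposition~\ref{P3.4}, $\int_0^\infty\bar\nu^{-1}\dt\le C\delta$ and $\varepsilon_T\le C/T$, with $C$ independent of $\delta$.

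With the notation of the proof of Theorem~\ref{T5.1}, let $\Theta=\max_{t\le T}e^{T-t}|\psi(t)|$. Duhamel's formula for both equations and \eqref{E2.5} give
\[
|e^{T-t}\psi(t)+e^{(T-t)\Delta}\bar\varphi(T)|\le\int_0^Te^{T-s}|w|\ds\le\frac12\int_0^Te^{T-s}|v|\ds\le C\delta\Theta.
\]
For small $\delta$ it follows that $\Theta\le2|\bar\varphi(T)|\le C/T$. Let $b=\meas O/\meas\Omega$. Since $|\bar y(t)|\le C(1+t)^{-3}$, the mean value of $T\bar\varphi(T)$ tends to $-b$. The Neumann heat semigroup converges to the mean value, so
\[
\limsup_{T\to\infty}\ \max_{0\le t\le1}|Te^{T-t}\psi(t)-b|\le C\delta.
\]
Constants belong to $Z$. By the argument of Theorem~\ref{T3.2}, the angle between $\bar\varphi(t)\chi_\omega$ and the line $\mathbb R\chi_\omega$ is therefore bounded below for $t\in[0,1]$, uniformly in $\delta$. That is, $|\Pi(t)1|\ge c>0$. For a fixed small $\delta$, \eqref{E4.1} now gives $|u_T(t)-\bar u(t)|\ge c_\delta e^{-T}/T$ on $(0,1)$ for all large $T$.
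\end{example}

\appendix
\section{Auxiliary results on the state and adjoint equations}\label{SA}

\begin{lemma}\label{LA.1}
Let $\sigma$ satisfy \textup{(i)} or \textup{(ii)} of Assumption~\ref{A3}. Let $y_0\in Y$, $u\in\uad$ and $\zeta\in X$, and let $\psi$ solve \eqref{E2.2}. Then $\Psi y_u$ and $\psi-\Psi\zeta$ are bounded functions from $[0,\infty)$ to $Z$. The bounds are uniform for $u\in\uad$ and for $(y_0,\zeta)$ in bounded subsets of $Y\times X$.
\end{lemma}

\begin{proof}
Write $y=y_u$. Both $y$ and $\psi$ are bounded in $\HH$, and $\psi-\Psi\zeta=-\Psi(f'(y)\psi)$. So we must estimate $\Psi F$ for $F=y$ and $F=f'(y)\psi$.

In case (i), both choices of $F$ are bounded in $L^\infty(0,\infty;H^1(\Omega))$, because $Y\subset H^1(\Omega)\cap L^\infty(\Omega)$. By \eqref{E2.1},
\[
|A^{1+\sigma/2}(\Psi F)(t)|\le C\int_0^\infty s^{-(1+\sigma)/2}e^{-\mu_As/2}\|F(t+s)\|_{H^1(\Omega)}\ds,
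\]
and the kernel is integrable.

In case (ii), put $A_0=A-a_0$ and $\mathbf a=(a_{ij})$. Testing with functions in $H^1(\Omega)\cap L^\infty(\Omega)$ shows that, for almost all $t$,
\begin{align*}
A_0(f'(y)\psi)&=f'(y)A_0\psi+f''(y)\psi A_0y\\
&\quad-2f''(y)\,\mathbf a\nabla y\cdot\nabla\psi-f'''(y)\psi\,\mathbf a\nabla y\cdot\nabla y
\end{align*}
in the weak Neumann sense. The Gagliardo--Nirenberg inequality gives
\[
\|\nabla\phi\|_{L^4(\Omega)}^2\le C\|\phi\|_{L^\infty(\Omega)}\|\phi\|_{H^2(\Omega)}\le C\|\phi\|_{L^\infty(\Omega)}|A\phi|\quad\forall\phi\in D(A).
\]
Hence $f'(y)\psi\in D(A)$ and $|A(f'(y)\psi)|\le C(|Ay|+|A\psi|)$. Both choices of $F$ are thus bounded in $L^p(0,\infty;D(A))$. Finally,
\[
|A^{1+\sigma/2}(\Psi F)(t)|\le C\int_0^\infty s^{-\sigma/2}e^{-\mu_As/2}|AF(t+s)|\ds,
\]
and this kernel lies in $L^{p'}(0,\infty)$ because $\sigma<2-2/p$.
\end{proof}

The next lemma is proved by the method of Lions and Malgrange \cite{LM60}.

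\begin{lemma}\label{LA.2}
Suppose that, for every finite $S$, the functions $w,\psi\in W(0,S)$ satisfy
\[
|\partial_tw+Aw|+|\partial_t\psi-A\psi|\le C_S(|w|+|\psi|)\quad\text{a.e. on }(0,S).
\]
If $w(0)=\psi(0)=0$, then $w$ and $\psi$ vanish identically.
\end{lemma}

\begin{proof}
Let $\phi(t)=j(t-S)^2$ with $j>0$. For $\alpha\in H^1_0(0,S)$, $\kappa\in\mathbb R$ and $b=e^\phi\alpha$, keeping only the cross term gives
\[
\int_0^Se^{2\phi}(\alpha'+\kappa\alpha)^2\dt=\int_0^S\big(b'+(\kappa-\phi')b\big)^2\dt\ge\int_0^S\phi''b^2\dt=2j\int_0^Se^{2\phi}\alpha^2\dt.
\]
Take a smooth $\beta$ with $\beta=1$ on $[0,S/2]$ and $\beta(S)=0$. Apply the inequality to the coefficients of $\beta w$ and $\beta\psi$ in an eigenbasis of $A$, with $\kappa$ equal to the eigenvalue and to its negative, respectively. Summing, and writing $U^2=|w|^2+|\psi|^2$, we obtain
\[
(2j-C)\int_0^Se^{2\phi}\beta^2U^2\dt\le C\int_{S/2}^Se^{2\phi}U^2\dt.
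\]
As $\phi$ is decreasing, $(2j-C)\int_0^{S/2}U^2\dt\le C\int_{S/2}^SU^2\dt$ for large $j$. Letting $j\to\infty$ gives $U=0$ on $(0,S/2)$, and $S$ is arbitrary.
\end{proof}

The last lemma uses the notation of Section~\ref{S4.2}. We also write $\|\cdot\|$ for the norm of $L^2(\Omega)\times H$.

\begin{lemma}\label{LA.3}
Let Assumption~\ref{A3} hold, and let $\bar a=(\bar y_0,\bar h)$ be a zero of $G_\infty$ with $\bar y_0\in\mathcal B$. There is a compact linear operator $K:L^2(\Omega)\times H\to H$ with the following property. If $T_k\to\infty$, and $a_k\ne\tilde a_k$ both tend to $\bar a$ in $L^2(\Omega)\times H$, then
\begin{equation}\label{EA.1}
\|N(\Sol_{T_k}(a_k))-N(\Sol_{T_k}(\tilde a_k))-K(a_k-\tilde a_k)\|=o(\|a_k-\tilde a_k\|).
\end{equation}
The solutions of $\xi=K(\eta,\xi)$ correspond linearly and bijectively to the Jacobi fields with $z(0)=\eta$.
\end{lemma}

\begin{proof}
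For $(\eta,\xi)\in L^2(\Omega)\times H$, consider the system
\begin{equation}\label{EA.2}
\partial_tz+A_1z+\xi_1=-\bar\nu^{-1}\Pi\psi,\quad z(0)=\eta,\qquad-\partial_t\psi+A_1\psi+\xi_2=z,
\end{equation}
in the class of pairs $(z,\psi)\in H$ that belong to $W(0,S)^2$ for all finite $S$. It has at most one solution. Indeed, for zero data we have $\frac{\mathrm d}{\mathrm dt}(z,\psi)\le-|z|^2$, and $(z,\psi)$ tends to zero along a sequence of times. Hence $z=0$, and then $\psi=0$.

Let $\rho_k=\|a_k-\tilde a_k\|$. It suffices to prove \eqref{EA.1} along a subsequence, so we may assume that $(a_k-\tilde a_k)/\rho_k\rightharpoonup(\eta,\xi)$. Let $(z_k,\psi_k,v_k)$ be the difference of the two solutions of \eqref{E4.6}, divided by $\rho_k$. By \eqref{E4.8}, $z_k$ is bounded in $L^2(Q)$ and $\psi_k$ is bounded in $W(0,\infty)$.

By \eqref{E4.8} and \eqref{E4.9}, both solutions converge to $(\bar y,\bar\varphi)$ in $H$, and their second components converge in $L^\infty(0,\infty;L^2(\Omega))$. Fix $S<\infty$. Since $\min_{[0,S]}\bar\lambda>0$, estimate \eqref{E4.1} gives
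\[
v_k+\bar\nu^{-1}\Pi\psi_k\to0\quad\text{in }L^\infty(0,S;L^2(\Omega)).
\]
So $z_k$ is bounded in $W(0,S)$ for large $k$. A subsequence of $(z_k,\psi_k)$ therefore converges weakly in $H$, and strongly in every $L^2(Q_S)^2$, to a solution $(z,\psi)$ of \eqref{EA.2}.

The choice $T_k=\infty$, $a_k=\bar a+(\eta,\xi)/k$, $\tilde a_k=\bar a$ shows that \eqref{EA.2} is solvable for all data, with a bounded solution operator. We can thus define
\[
K(\eta,\xi)=M(z,\psi):=\big(f_1'(\bar y)z,\ f_1'(\bar y)\psi+\bar\varphi f''(\bar y)z\big).
\]
The solution operator is bounded into $W(0,S)^2$ for each $S$, and the entries of the matrix $M$ are bounded by $Cm(t)$. Hence $K$ is compact.

Return to the general sequences. The difference quotient of $N$ has the form $M_k(z_k,\psi_k)$, with a matrix function $M_k$ bounded by $Cm(t)$. By \eqref{E2.3}, the truncations are inactive near the values of $(\bar y,\bar\varphi)$. So $M_k$ can be chosen to converge to $M$ in measure on every $Q_S$. It follows that $M_k(z_k,\psi_k)\to M(z,\psi)$ in $L^2(Q_S)^2$. On $\Omega\times(S,\infty)$, all these functions have $L^2$ norm at most $C\sup_{t\ge S}m(t)$. The convergence therefore holds in $H$. By compactness of $K$, we also have $K(a_k-\tilde a_k)/\rho_k\to K(\eta,\xi)=M(z,\psi)$. This proves \eqref{EA.1}.

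Finally, substituting $\xi=M(z,\psi)$ into \eqref{EA.2} gives exactly \eqref{E4.2}. Together with uniqueness for \eqref{EA.2}, this proves the last assertion.
\end{proof}

\end{document}
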